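\documentclass[sigconf,nonacm]{acmart}
\usepackage{amsmath}
\usepackage{booktabs}
\newtheorem{theorem}{Theorem}
\newcommand{\cand}{\mathcal{C}}
\newcommand{\gcal}{\tilde{G}}
\newcommand{\viol}{\mathrm{viol}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Bb}{B_{\mathrm{boot}}}
\newcommand{\Rc}{R_{\mathrm{cal}}}
\newcommand{\smax}{\sigma_{\max}}
\newcommand{\smin}{\sigma_{\min}}
\newcommand{\METHOD}{\textsc{ESGuard}}
\setcopyright{none}

\begin{document}
\title{A Second-Moment Proof of the Guardrail Selection Guarantee Under Network Interference}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A platform that picks a treatment allocation from an experiment log needs to know how often its choice will harm a protected group of units. Kim, Byun, and Jang prove that their rule, \METHOD{}, has a valid finite-sample bias bound and makes an unsafe selection with probability at most $\alpha+o(1)$ on a fixed network. Their proof uses a central limit theorem and the consistency of a sandwich variance and of a bootstrap quantile. We prove their theorem without any of the three. An unsafe candidate can pass only if its estimation error exceeds a fixed fraction of its bootstrap replicates by a fixed amount, and one application of Markov's inequality bounds the probability of this event. The argument needs two moments, allows any number of bootstrap draws, and shows that the violation probability is $O(1/\Rc)$ with $\Rc$ calibration rounds. The constant depends on the distance from the unsafe candidates to the tolerance. A separate short argument recovers the simultaneous coverage obtained within the original proof, which does not depend on that distance.
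\end{abstract}
\maketitle

\section{Introduction}
\label{sec:intro}

Suppose a ride-hailing service pays drivers a bonus in some zones of a city. Drivers move toward the bonus, so an adjacent zone that was already poorly served may lose trips. Before deployment, the service wants evidence from its experiments that the total loss in such zones is tolerable.

Kim, Byun, and Jang \cite{kbj} designed exposure-stratified guardrail selection (\METHOD{}) for this decision. The rule estimates each candidate allocation's effect on the guarded zones and subtracts a bias bound and a bootstrap margin. It deploys a candidate only if the result meets the tolerance. Their main theorem \cite[Theorem~1]{kbj} states that (i) the bias bound is valid for every design and (ii) the probability of an unsafe deployment is at most $\alpha+o(1)$. Part (i) is a Taylor expansion. The work lies in part (ii), for which they find the Gaussian limit of the estimates and show that the standard errors, the bootstrap law, and the critical value are all consistent.

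We observe that part (ii) does not require any of these limits. The theorem fixes the graph and a finite candidate set, so every unsafe candidate misses the tolerance by at least some $\delta>0$. The critical value is, by definition, at least as large as a fraction $1-\alpha$ of the bootstrap maxima. These two facts reduce the theorem to the variance of a sample mean.

This paper contributes:
\begin{itemize}
\item \textbf{An elementary proof.} We prove the whole theorem from Taylor's formula, the law of large numbers for counts, and Markov's inequality (Theorem~\ref{thm:main}). Appendix~\ref{app:main} is the complete proof.
\item \textbf{A stronger bound from fewer conditions.} The proof replaces $\alpha+o(1)$ by an explicit bound that tends to zero. It uses no kurtosis bound, no lower bound on the covariance, no restriction on a round's share of the variance, and no growth in the number of bootstrap draws.
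\item \textbf{Simultaneous coverage.} The original proof also shows that the lower bounds hold jointly at asymptotic level $1-\alpha$, which the theorem does not state. We recover this conclusion from one central limit theorem applied to the estimate and two bootstrap draws together (Theorem~\ref{thm:cover}). Theorem~\ref{thm:main} does not rely on it.
\end{itemize}

\section{Related Work}
\label{sec:related}

\paragraph{Safe policy selection}
Testing candidates on held-out data, with a fallback when none passes, underlies high-confidence policy improvement \cite{thomas}, Learn then Test \cite{ltt}, and CSPI-MT \cite{cho}. The last of these defines asymptotic safety with a supremum over distributions, the kind of guarantee that Theorem~\ref{thm:cover} addresses. The model, the rule, and the theorem studied here are due to Kim, Byun, and Jang \cite{kbj}, and theirs is the only earlier proof we know. We keep two of its steps. One is the Taylor bound, which comes from bias-aware inference \cite{ak}. The other is the observation that exposure bins eventually stop merging on a fixed graph.

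\paragraph{Moment bounds for resampling tests}
Bounding a random critical value instead of finding its limit is an established way to study power. Fromont, Laurent, and Reynaud-Bouret \cite{fromont} do so for wild bootstrap tests. The two moments method of Kim, Balakrishnan, and Wasserman \cite{kbw} treats permutation tests with the inequalities of Markov and Chebyshev, and Domingo-Enrich, Dwivedi, and Mackey \cite{cheap} refine it for finitely many draws. Our proof of Theorem~\ref{thm:main} applies this idea in the opposite direction, to rule out a critical value so low that an unsafe candidate passes.

\paragraph{Bootstrap validity}
\METHOD{} uses a one-sided sup-$t$ band \cite{mopm} calibrated by Gaussian multipliers \cite{cck}. The original proof studies the law of the multiplier statistic given the data. Studying two replicates jointly instead is an idea of Hoeffding \cite{hoeffding}, developed for general bootstraps by B\"ucher and Kojadinovic \cite{bk}. Joint convergence of a sum and its multiplier replicates is also classical \cite[Section~2.9]{vdvw}. The proof of Theorem~\ref{thm:cover} follows this approach and carries out the steps directly.

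\section{Problem Formulation}
\label{sec:setting}

The setting is that of \cite{kbj}.

\paragraph{Units, allocations, and exposure}
A fixed graph has $n$ units. Under an allocation $a\in\{0,1\}^n$, unit $i$ has own treatment $a_i$ and exposure $e_i(a)$, the fraction of its neighbors that are treated. Its mean outcome is $\mu_i(a_i,e_i(a))$, an exposure mapping in the sense of \cite{aronow}.

\paragraph{Guardrail}
For a guarded set $P$ of units, put
\[
G(a)=\sum_{i\in P}\bigl[\mu_i(a_i,e_i(a))-\mu_i(0,0)\bigr].
\]
Given a tolerance $s>0$, call $a$ \emph{unsafe} if $G(a)<-s$.

\paragraph{Logged rounds}
Treatments are independent across units and rounds, each equal to one with probability $\rho\in(0,1)$. A training half of the log determines a finite candidate set $\cand$ and nonnegative constants $M_i,L_i$. The calibration half records $(a_i^r,e_i^r,y_i^r)$ for $r=1,\dots,\Rc$. Its treatments and exposures form the \emph{design}. The noise is $\eps_i^r=y_i^r-\mu_i(a_i^r,e_i^r)$.

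\paragraph{The safety target}
A rule deploys one candidate or abstains, and $\viol$ is the probability that it deploys an unsafe one. Unless we say otherwise, probabilities and expectations are conditional on the training half and the design. We write $\|X\|=(\E X^2)^{1/2}$.

\section{Method}
\label{sec:method}

We recall the parts of \METHOD{} \cite[Section~4]{kbj} that the proofs use, and then state the guarantees.

\subsection{Exposure-binned estimates and bias bounds}
\label{sec:bins}

For each unit $i$ and own treatment $t$, rounds are first grouped by exposure. Adjacent groups are merged only while some group has fewer than $n_{\min}=15$ rounds. Every exposure $e$ is then assigned one of the resulting bins, and a recorded exposure is assigned the bin that contains it. All of this depends on the design alone.

Let $S$ be the bin assigned to $e$ and $\bar e$ its average exposure. The estimate $\hat\mu_i(t,e)=\sum_{r\in S}w_r y_i^r$ is the least-squares line at $e$, with
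\[
w_r=\frac1{|S|}+\frac{(e-\bar e)(e_i^r-\bar e)}{\sum_{r'\in S}(e_i^{r'}-\bar e)^2}.
\]
If $S$ has a single exposure or at most two rounds, then $w_r=1/|S|$ instead. In both cases $\sum_r w_r=1$. The unit-level bias bound is
\begin{equation}
b_i(t,e)=L_i\Bigl|\sum_r w_r(e_i^r-e)\Bigr|+\frac{M_i}{2}\sum_r|w_r|(e_i^r-e)^2 .
\label{eq:b}
\end{equation}
The first sum is $0$ for a line and $\bar e-e$ for a mean. If own treatment $t$ is never recorded, $b_i(t,e)=\infty$. With $P(a)=\{i\in P:(a_i,e_i(a))\ne(0,0)\}$, define
\begin{align*}
\gcal(a)&=\sum_{i\in P(a)}\bigl[\hat\mu_i(a_i,e_i(a))-\hat\mu_i(0,0)\bigr],\\
\beta(a)&=\sum_{i\in P(a)}\bigl[b_i(a_i,e_i(a))+b_i(0,0)\bigr].
\end{align*}

\subsection{Simultaneous lower bounds}
\label{sec:band}

Let $c_i^r(a)$ be the coefficient of $y_i^r$ in $\gcal(a)$. Let $\hat\eps_i^r$ be the residual from the bin fit divided by $\sqrt{1-h}$, where $h$ is the round's leverage. (The special rule for $h=1$ in \cite{kbj} is never triggered in our proofs.) The scores are $u^r(a)=\sum_i c_i^r(a)\hat\eps_i^r$, and $\hat\nu(a)^2=\sum_r u^r(a)^2$. For $b=1,\dots,\Bb$, draw independent standard normals $\xi_b^r$ and put
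\begin{equation}
D_b(a)=\sum_r\xi_b^r u^r(a),\qquad
t_b=\max_{a\in\cand:\ \hat\nu(a)>0}\frac{D_b(a)}{\hat\nu(a)},
\label{eq:t}
\end{equation}
reading an empty maximum as $0$. For $\alpha\in(0,1)$, the critical value $c_\alpha$ is the empirical $(1-\alpha)$-quantile, the $\lceil(1-\alpha)\Bb\rceil$-th smallest $t_b$. Candidate $a$ receives the lower bound
\[
\ell_\alpha(a)=\gcal(a)-\beta(a)-c_\alpha\hat\nu(a).
\]

\subsection{Selection and guarantees}
\label{sec:select}

A candidate \emph{passes} if $\ell_\alpha(a)\ge-s$. \METHOD{} chooses among the passing candidates by estimated gain, or abstains. We allow any choice among them.

Two quantities govern our bound. A \emph{cell} is a triple $j=(i,t,e)$ with $i\in P$ and $(t,e)=(a_i,e_i(a))$ for some $a\in\{0,1\}^n$. Let $n_j$ count the calibration rounds with $(a_i^r,e_i^r)=(t,e)$, and set
\[
N=\min_j n_j,\qquad
\delta=\min\{-s-G(a):a\in\cand\text{ unsafe}\}.
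\]
The gap $\delta$ is positive because $\cand$ is finite, and it does not depend on $\Rc$. We set $\delta=\infty$ if every candidate is safe.

\begin{theorem}[Bias and selection guarantees]
\label{thm:main}
Fix the setting of Section~\ref{sec:setting} and the training half. Consider the conditions:
\begin{enumerate}
\item[(A1)] assignment is randomized as above and the exposure mapping is correct, so that $\E\eps_i^r=0$;
\item[(A2)] for $i\in P$ and each $t$, $|\partial_e^2\mu_i(t,\cdot)|\le M_i$, and also $|\partial_e\mu_i(t,\cdot)|\le L_i$ wherever a bin mean is used;
\item[(A3)] the vectors $(\eps_i^r)_{i\in P}$ are independent over $r$, and their covariance matrices have eigenvalues in $[\smin^2,\smax^2]$, with $\smin>0$;
\item[(A4)] for each $a\in\cand$, the terms $g^r=\sum_i c_i^r(a)\eps_i^r$ satisfy $\E(g^r)^4\le K(\Var g^r)^2$ for a constant $K$, and $\max_r\Var g^r=o(\sum_r\Var g^r)$.
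\end{enumerate}
Then:
\begin{enumerate}
\item[(i)] Under (A1) and (A2), $|\E\gcal(a)-G(a)|\le\beta(a)$ for all $a\in\cand$ and all designs.
\item[(ii)] Under (A1) to (A4), any rule that deploys only passing candidates has $\viol\le\alpha+o(1)$ as $\Rc,\Bb\to\infty$.
\end{enumerate}
More precisely, assume only (A1), independence over rounds, and $\Var\eps_i^r\le\smax^2$ for $i\in P$. For every $\Bb\ge1$ and every design with $N\ge n_{\min}$,
\begin{equation}
\viol\le\frac{16\,|\cand|\,|P|^2\,\smax^2}{(1-\alpha)\,\delta^2\,N}.
\label{eq:rate}
\end{equation}
Consequently $\viol=O(1/\Rc)$, both for almost every sequence of calibration assignments and on average over the design.
\end{theorem}

Parts (i) and (ii) are Theorem~1 of \cite{kbj}, and \eqref{eq:rate} is the sharpening that our proof gives. As in \cite{kbj}, the limit in (ii) is taken under the randomized design, which eventually fills every cell. The proof is in Appendix~\ref{app:main}, and Table~\ref{tab:compare} compares it with the original.

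\begin{table}[t]
\caption{What each proof of part (ii) uses and concludes.}
\label{tab:compare}
\centering
\footnotesize
\begin{tabular}{lll}
\toprule
& Original proof \cite{kbj} & Appendix~\ref{app:main}\\
\midrule
Estimation error & Gaussian limit & Second moment\\
Standard error & Ratio consistency & Cancels\\
Bootstrap draws & Conditional Gaussian limit & Second moment\\
Critical value & Quantile consistency & Its definition\\
Noise & (A3) and (A4) & Independence, variance\\
$\Bb$ & Tends to infinity & Arbitrary\\
Bound on $\viol$ & $\alpha+o(1)$ & $O(1/\Rc)$\\
\bottomrule
\end{tabular}
\end{table}

One may also let the means or the tolerance change with $\Rc$, so that $\delta$ shrinks. The original proof covers this case because it establishes simultaneous coverage. The next theorem retains that conclusion.

\begin{theorem}[Uniform simultaneous coverage]
\label{thm:cover}
Fix the graph, $P$, $\cand$, $\alpha$, and the constants $\smin,\smax,K$. Take any sequence of designs, means, noise laws, and tolerances that satisfies (A1), (A3), and the fourth-moment bound in (A4), with $N,\Bb\to\infty$. Then
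\[
\viol\le\Pr\bigl[\ell_\alpha(a)>G(a)\text{ for some }a\in\cand\bigr]\le\alpha+o(1).
\]
The middle term tends to $\alpha$ if $P(a)\ne\emptyset$ for some $a\in\cand$.
\end{theorem}

Appendix~\ref{app:cover} gives the proof. A normal approximation is used there, once. The behavior of $\hat\nu$ and of $c_\alpha$ is then read off from that limit, with no analysis of the sample covariance matrix of the scores.

\section{Discussion and Conclusion}
\label{sec:discussion}

\paragraph{Main findings}
With the model fixed, the selection guarantee follows from second moments. The same calculation shows that the point-estimate rule, which passes $a$ when $\gcal(a)\ge-s$, also has vanishing violation probability. Part (ii) therefore does not separate the two rules. The band matters for candidates within sampling error of the tolerance, and Theorem~\ref{thm:cover} is the statement that covers them.

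\paragraph{Scope and extensions}
Taking the minimum in $\delta$ over all unsafe allocations and using $|\cand|\le2^n$ makes \eqref{eq:rate} uniform over training halves, so the training half may grow with the log. The proof of (i) applies to any design-determined weights that sum to one, provided the slope bound holds when the first sum in \eqref{eq:b} is nonzero.

\paragraph{Limitations}
Like the original proof, both of our asymptotic arguments take effect only after merging has stopped. In the experiments of \cite{kbj}, degrees are at least five and $\rho\le0.2$. The rarest cell then has probability at most $0.2^6$, and its expected count reaches 15 only after more than 230,000 calibration rounds. None of these arguments accounts for the coverage observed there with a few hundred rounds. The bound \eqref{eq:rate} also involves the unknown $\delta$, so it cannot be computed from the log.

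\appendix
\section{Proofs}

\subsection{Proof of Theorem~\ref{thm:main}}
\label{app:main}

\paragraph{Bias bound}
This step is the standard one \cite{ak,kbj}. There is nothing to prove if $\beta(a)=\infty$. Otherwise (A1), $\sum_r w_r=1$, and Taylor's formula at $e$ give, for each fitted value in $\gcal(a)$,
\[
\E\hat\mu_i(t,e)-\mu_i(t,e)=\partial_e\mu_i(t,e)\sum_r w_r(e_i^r-e)+\sum_r w_r\varrho_r,
\]
where $|\varrho_r|\le M_i(e_i^r-e)^2/2$. The first sum vanishes for a line, and for a mean the derivative is at most $L_i$ in absolute value. The absolute bias is thus at most $b_i(t,e)$. Summing over $P(a)$ proves (i).

\paragraph{Second moments}
Let $N\ge n_{\min}$. No groups are merged, so each fitted value is the average outcome in its own cell $j$, with leverage $1/n_j$. For a cell $j$ of unit $i$, write $r\in j$ for its rounds and put
\[
A_{0j}=\frac1{n_j}\sum_{r\in j}\eps_i^r,\qquad
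A_{bj}=\frac{\sum_{r\in j}\xi_b^r(\eps_i^r-A_{0j})}{\sqrt{n_j(n_j-1)}}\quad(b\ge1).
\]
Let $D_0(a)=\gcal(a)-G(a)$, and let $J(a)$ be the set of target and baseline cells of the units in $P(a)$. By the definitions of $\gcal$ and $D_b$,
\begin{equation}
D_b(a)=\sum_{j\in J(a)}\pm A_{bj}\qquad(b=0,1,\dots,\Bb),
\label{eq:cells}
\end{equation}
with a plus sign for targets and a minus sign for baselines.

By independence over rounds, $v_j=\E A_{0j}^2=n_j^{-2}\sum_{r\in j}\E(\eps_i^r)^2$ is at most $\smax^2/N$. For $b\ge1$, the usual calculation for a sample variance gives
\[
\E A_{bj}^2=\frac{\E\sum_{r\in j}(\eps_i^r-A_{0j})^2}{n_j(n_j-1)}
=\frac{n_j^2v_j-n_jv_j}{n_j(n_j-1)}=v_j.
\]
Since $|J(a)|\le2|P|$, the triangle inequality yields
\begin{equation}
\|D_0(a)-D_b(a)\|\le4|P|\smax/\sqrt N,
\label{eq:l2}
\end{equation}
whatever the dependence among units within a round.

\paragraph{Unsafe passes}
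Suppose an unsafe candidate $a$ passes. Since $\beta(a)\ge0$,
\[
D_0(a)-c_\alpha\hat\nu(a)\ge-s-G(a)\ge\delta.
\]
At least $(1-\alpha)\Bb$ draws have $t_b\le c_\alpha$. Each of these has $D_b(a)\le c_\alpha\hat\nu(a)$, by \eqref{eq:t} if $\hat\nu(a)>0$ and because both sides vanish otherwise. Each therefore has $D_0(a)-D_b(a)\ge\delta$, so
\[
\frac1{\Bb}\sum_{b=1}^{\Bb}\bigl(D_0(a)-D_b(a)\bigr)^2\ge(1-\alpha)\delta^2.
\]
By \eqref{eq:l2}, the left side has expectation at most $16|P|^2\smax^2/N$. Markov's inequality and a union bound over the unsafe candidates prove \eqref{eq:rate}.

\paragraph{Asymptotic regime}
Over the randomized design, each of the finitely many counts $n_j$ is binomial with $\Rc$ trials and a fixed success probability $p_j>0$. Hence $N/\Rc\to p=\min_jp_j>0$ almost surely, and \eqref{eq:rate} gives $\viol=O(1/\Rc)$. By Chebyshev's inequality, the designs with $N<p\Rc/2$ have total probability $O(1/\Rc)$, so the same rate holds on average over the design. In particular (ii) holds. \qed

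\subsection{Proof of Theorem~\ref{thm:cover}}
\label{app:cover}

We use the central limit theorem in the following form. For each $m$, let $W_{m1},\dots,W_{mk_m}$ be independent centered random vectors of a fixed dimension. If $\operatorname{Cov}(\sum_rW_{mr})\to\Sigma$ and $\sum_r\E|W_{mr}|^4\to0$, then $\sum_rW_{mr}$ converges in law to $\mathcal N(0,\Sigma)$, where $\Sigma$ may be singular. This is the Lyapunov case of \cite[Proposition~2.27]{vdv}.

\paragraph{Reductions}
An unsafe passing candidate has $\ell_\alpha(a)\ge-s>G(a)$, which gives the first inequality. We may assume $N\ge n_{\min}$, so \eqref{eq:cells} holds and $\beta\equiv0$. Candidates with $P(a)=\emptyset$ have $\ell_\alpha(a)=G(a)=\hat\nu(a)=0$. Discard them, and assume that some candidate remains.

The nonzero coefficients $c_i^r(a)$ equal $\pm1/n_j$, one for each round of each $j\in J(a)$. With $V(a)=\Var D_0(a)$, (A3) therefore gives
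\begin{equation}
V(a)\ge\smin^2\sum_{j\in J(a)}1/n_j.
\label{eq:V}
\end{equation}
Put $X^r(a)=\sum_ic_i^r(a)\eps_i^r/\sqrt{V(a)}$. Then $\sum_r\Var X^r(a)=1$ and
\begin{equation}
\Var X^r(a)\le\frac{\smax^2}{V(a)}\sum_{j\in J(a)}\frac1{n_j^2}\le\frac{\smax^2}{\smin^2N}.
\label{eq:share}
\end{equation}
The covariance of the vector $\sum_rX^r$, indexed by $\cand$, is a correlation matrix. By compactness, it suffices to prove the claim along subsequences on which this matrix has a limit $\Gamma$.

\paragraph{One joint limit}
Set $\xi_0^r=1$ and $Y_b=\sum_r\xi_b^rX^r$. The stacked vectors $(\xi_b^rX^r)_{b=0,1,2}$ are centered and independent over $r$. Since $\E\xi_b^r\xi_{b'}^r=\mathbf1\{b=b'\}$ for $b,b'\in\{0,1,2\}$, the covariance of their sum tends to $\operatorname{diag}(\Gamma,\Gamma,\Gamma)$. By the fourth-moment bound and \eqref{eq:share},
\[
\sum_r\E\bigl(\xi_b^rX^r(a)\bigr)^4\le3K\max_r\Var X^r(a)\to0.
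\]
So $(Y_0,Y_1,Y_2)$ converges in law to three independent copies of $Z\sim\mathcal N(0,\Gamma)$.

The vectors $U_b=(D_b(a)/\sqrt{V(a)})_{a\in\cand}$ have the same joint limit. Indeed, $U_0=Y_0$. For $r\in j$, the difference $\hat\eps_i^r-\eps_i^r$ is a linear combination of the independent noises in cell $j$, and its squared coefficients sum to $(1-\sqrt{1-1/n_j})^2+1/n_j\le2/n_j$. Thus, for $b\ge1$,
\[
\Bigl\|\frac1{n_j}\sum_{r\in j}\xi_b^r(\hat\eps_i^r-\eps_i^r)\Bigr\|
\le\frac{\sqrt2\,\smax}{n_j}\le\frac{\smax}{\smin}\sqrt{\frac{2V(a)}{N}},
\]
where the last step uses \eqref{eq:V}. Summing over $j\in J(a)$ gives $\|U_b(a)-Y_b(a)\|\to0$.

\paragraph{Standard errors}
Given the outcomes, $U_1(a)$ and $U_2(a)$ are independent $\mathcal N(0,\tau)$ variables with $\tau=\hat\nu(a)^2/V(a)$. The cosine of such a variable has mean $e^{-\tau/2}$. The joint limit therefore gives
\[
\E\bigl(e^{-\tau/2}-e^{-1/2}\bigr)^2=\E\prod_{b=1}^2\bigl(\cos U_b(a)-e^{-1/2}\bigr)\to0,
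\]
so $\tau\to1$ in probability. Define $t_0$ by \eqref{eq:t} with $D_0$ in the numerator. By Slutsky's theorem, $(t_0,t_1,t_2)$ converges in law to three independent copies of $\max_aZ(a)$. The distribution function $F$ of this maximum is continuous, because each $Z(a)$ is standard normal. With probability tending to one every $\hat\nu(a)$ is positive, and then coverage fails exactly when $t_0>c_\alpha$.

\paragraph{Critical value}
Let $\hat F$ be the empirical distribution function of the exchangeable variables $t_1,\dots,t_{\Bb}$. For fixed $q$, expanding the square gives
\[
\E\bigl(\hat F(q)-F(q)\bigr)^2\le\frac1{\Bb}+\Bigl|\E\prod_{b=1}^2\bigl(\mathbf1\{t_b\le q\}-F(q)\bigr)\Bigr|\to0.
\]
Given $0<\eta<\min(\alpha,1-\alpha)$, choose $q_\pm$ with $F(q_\pm)=1-\alpha\pm\eta$. Since $c_\alpha\le q$ if and only if $\hat F(q)\ge1-\alpha$, we have $q_-<c_\alpha\le q_+$ with probability tending to one. Also $\Pr[t_0>q_\pm]\to\alpha\mp\eta$. Every limit point of $\Pr[t_0>c_\alpha]$ therefore lies within $\eta$ of $\alpha$. Letting $\eta\downarrow0$ completes the proof. \qed

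\end{document}
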